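# Complexity Threshold and Width Separation for Narrow Neural Networks with ReLU Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification of neural networks with Rectified Linear Unit (ReLU) activations is NP-complete in general. On an input interval it is known to be polynomial at width one and NP-complete at width four, and widths two and three were left open by Bournez, Cohen, Cohen and Wurm. In this paper, the classification is completed. The output reachable set of a network of width two and depth $L$ is shown to be a union of $O(L^2)$ polyhedra that can be computed in polynomial time, so verification is polynomial at width two. At width three it is NP-complete. On the discrete input set considered by the same authors it is NP-complete already at width two, which closes their remaining case. The same layer-by-layer analysis yields exponential separations between consecutive widths. In particular, a function of width three and depth $3n+3$ is constructed whose uniform approximation to constant error at width two requires depth $2^{(n-1)/2}$.

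## 1 Introduction

Deciding whether a ReLU network can produce an unsafe output is NP-complete [2, 3]. The classical reductions use layers whose size grows with the instance, so they say nothing about networks that are deep and narrow. This regime was taken up in [4], where the problem of deciding whether a network has a zero in $[0,1]$ is shown to be polynomial at width one and NP-complete at width four. On a finite set of base-four encodings, it is shown there to be NP-complete at width three. Three cases are stated as open: widths two and three on $[0,1]$, and width two on the encoding set. The counting problems on $[0,1]$ are also left open. Iterated networks of width four are studied in [5]. Earlier, bounded-time reachability for planar piecewise affine maps was proved NP-complete in [6] by a reduction from SUBSET-SUM, without reference to network width.

A related question concerns expressive power. Width $d+1$ is the least width at which ReLU networks uniformly approximate all continuous scalar functions on $[0,1]^d$ [7]. A polynomial lower bound on the depth needed to compensate for lost width is proved in [8], where it is asked whether the cost can be exponential. For approximation on most inputs, a polynomial cost suffices down to width $d+2$ [9]. To our knowledge, no superpolynomial cost has been shown at a width that is itself universal.

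The main contribution of this work is to settle the three open cases of [4] and to exhibit such an exponential cost. The tool is the exact reachable set computation of Xiang, Tran and Johnson [1]. It propagates a union of polyhedra through the layers, and splits each polyhedron according to whether the preactivations are all positive, all non-positive, or of mixed sign. At width two this produces up to $4^L$ polyhedra. However, the last two cases send everything to a coordinate axis, where the pieces overlap and can be merged. The results are as follows.

- *Width two:* the reachable set of any polyhedron is computable in polynomial time (Theorem 1), whereas verification on the encoding set is NP-complete (Theorem 3).
- *Width three:* verification on $[0,1]$ is NP-complete, and counting zeros is #P-hard (Theorem 2).
- *Separation:* one neuron fewer per layer can cost exponential depth. This holds for uniform approximation at width two (Theorem 4), and for exact computation at every width $w\ge2$ (Theorem 5).

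Several other ideas are borrowed. Following the images of breakpoints is classical in one-dimensional dynamics [12]. Lemma 3 is modelled on the bound for the number of substrings of a grammar-compressed word [13]. The constructions use the iterated tent map [10], the approximation of the square in [11], the digit extraction of [4] and, as in [6], a running subset sum.

Section 2 fixes the model and the problems, and Section 3 analyses layers of width two. Verification is classified in Section 4, and the separations are proved in Section 5. Section 6 works out two examples, and Section 7 concludes.

*Notations:* $\mathbf e_1,\mathbf e_2$ are the unit vectors of $\mathbb R^2$. A polyhedron is the solution set of finitely many linear inequalities, strict or not. An interval may be unbounded or a single point. The $k$-fold iterate of a map $T$ is written $T^k$.

## 2 Preliminaries and Problem Formulation

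### 2.1 Narrow Neural Networks with ReLU Activations

Let $\mathrm{ReLU}(z)=\max\{z,0\}$, applied to each coordinate. A network $F$ of depth $L$ is given by affine maps $A_\ell(\mathbf y)=\mathbf W^{[\ell]}\mathbf y+\boldsymbol\theta^{[\ell]}$ through
$$
\mathbf y^{[0]}=\mathbf x\in\mathbb R^d,\qquad
\mathbf y^{[\ell]}=\mathrm{ReLU}\big(A_\ell(\mathbf y^{[\ell-1]})\big)\quad(1\le \ell\le L),\qquad
F(\mathbf x)=A_{L+1}(\mathbf y^{[L]}).
$$
It has *width* $w$ if each hidden layer has at most $w$ neurons. Adding zero neurons, we assume that each has exactly $w$. This is the model of [4]. In complexity statements all data are rational and written in binary. The lower bounds of Section 5 allow arbitrary real weights.

Networks of width three will be described as programs on two registers $u,v$. An *instruction* replaces $(u,v)$ by an affine function of $u$, $v$ and $\mathrm{ReLU}(\lambda(u,v))$, where $\lambda$ is affine. If the registers are nonnegative before each instruction, a program of $L$ instructions is a network of width three and depth $L$. Indeed, each layer consists of $\mathrm{ReLU}(u)$, $\mathrm{ReLU}(v)$ and $\mathrm{ReLU}(\lambda(u,v))$, and the update is absorbed into the next affine map. One instruction suffices for an absolute value, for a minimum of two affine functions, or for the tent map
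$$
T(u)=2u-4\,\mathrm{ReLU}(u-\tfrac12)=2\min\{u,1-u\}.
$$

### 2.2 Problem Formulation

The encoding set of [4] is
$$
\mathcal D_n=\Big\{\sum\nolimits_{k=1}^n (1+2b_k)4^{-k}\ \Big|\ \mathbf b\in\{0,1\}^n\Big\},
$$
where we take $n$ to be given in unary.

**Problem 1** ([4]). For each fixed $w$, what is the complexity of deciding whether a network of width $w$ with one input and one output has a zero in $[0,1]$, or in $\mathcal D_n$?

**Problem 2.** Can lowering the width by one force an exponential increase in depth, although the smaller width is able to represent the target?

Our reductions start from SUBSET-SUM. An instance consists of positive integers $a_0,a_1,\dots,a_n$, and a *solution* is a vector $\mathbf b\in\{0,1\}^n$ with $\sum_{k=1}^n a_kb_k=a_0$. Deciding whether a solution exists is NP-complete, and counting solutions is #P-complete; see, e.g., [14]. We also use that emptiness of a polyhedron, and the range of an affine function on it, are computable in polynomial time by linear programming [15].

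## 3 Reachable Set Computation for Layers of Width Two

Throughout this section $F$ has width two and $\mathcal X\subset\mathbb R^d$ is a polyhedron. Following [1], a preactivation $\mathbf z\in\mathbb R^2$ falls into one of three cases.

- *Case 1:* both entries are positive, and $\mathrm{ReLU}(\mathbf z)=\mathbf z$.
- *Case 2:* neither entry is positive, and $\mathrm{ReLU}(\mathbf z)=\mathbf 0$.
- *Case 3:* only $z_i$ is positive, and $\mathrm{ReLU}(\mathbf z)=z_i\mathbf e_i$.

After Case 2 or 3 the state lies on an axis, and it then moves affinely for as long as Case 1 occurs. It is therefore enough to remember the last axis visited and the position on it.

To make this precise, let $\mathcal S_0=\mathbb R^d$. Let $\mathcal S_\ell$ be the disjoint union of $\mathcal S_{\ell-1}$ and two new copies of $\mathbb R$, whose points are written $(\ell,1,t)$ and $(\ell,2,t)$. These copies are called *tracks*. If $d=1$, then $\mathcal S_0$ is also counted as a track. Define $\pi_0(\mathbf x)=\mathbf x$ and
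$$
\pi_\ell=A_\ell\circ\pi_{\ell-1}\ \text{ on }\mathcal S_{\ell-1},\qquad \pi_\ell(\ell,i,t)=t\,\mathbf e_i .
$$
Thus $\pi_\ell$ is affine on $\mathcal S_0$ and on every track. For $s\in\mathcal S_{\ell-1}$ put $\mathbf z=A_\ell(\pi_{\ell-1}(s))$, and define $h_\ell:\mathcal S_{\ell-1}\to\mathcal S_\ell$ by
$$
h_\ell(s)=\begin{cases}s&\text{in Case 1},\\ (\ell,1,0)&\text{in Case 2},\\ (\ell,i,z_i)&\text{in Case 3}.\end{cases}\tag{1}
$$
Write $H_\ell=h_\ell\circ\cdots\circ h_1$, with $H_0$ the identity.

On a track of $\mathcal S_{\ell-1}$, both $z_1$ and $z_2$ are affine functions. A zero of a nonconstant $z_i$ is called a *cut point* of layer $\ell$, and $\mathcal C_\ell$ denotes the set of these points. The open intervals that remain after removing them from the tracks are called *branches*.

**Lemma 1.** *For every input, $\mathbf y^{[\ell]}=\pi_\ell(H_\ell(\mathbf x))$. Each track contains at most two points of $\mathcal C_\ell$, so $|\mathcal C_\ell|\le2(2\ell-1)$. On each branch, $h_\ell$ is an affine map into a single track.*

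*Proof.* In each case of (1) we have $\pi_\ell(h_\ell(s))=\mathrm{ReLU}(\mathbf z)$, and the first claim follows by induction. A nonconstant affine function of one variable has one zero, and $\mathcal S_{\ell-1}$ has at most $2\ell-1$ tracks. On a branch, the truth value of $z_i>0$ is constant for $i=1,2$, so a single formula in (1) applies. ∎

When $d>1$, the component $\mathcal S_0$ needs separate treatment. The inputs that are still in it after layer $\ell$ form the polyhedron
$$
\mathcal X_\ell=\{\mathbf x\in\mathcal X\mid A_j\circ\cdots\circ A_1(\mathbf x)>\mathbf 0,\ j=1,\dots,\ell\}.\tag{2}
$$
The set $\mathcal X_{\ell-1}\setminus\mathcal X_\ell$ consists of three polyhedra, one for Case 2 and two for Case 3. Their images under $h_\ell$ are a point and two intervals on the new tracks, any of which may be empty. We call them the *entering intervals* of layer $\ell$. When $d=1$ there are no entering intervals.

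We now define finite sets $\mathcal V_\ell$ of points on the tracks of $\mathcal S_\ell$. Let $\mathcal V_0$ consist of the finite endpoints of $\mathcal X$ if $d=1$, and be empty otherwise. Let $\mathcal V_\ell$ consist of

- (a) the points of $h_\ell(\mathcal V_{\ell-1})$;
- (b) the value and the two one-sided limits of $h_\ell$ at each cut point;
- (c) the value of $h_\ell$ on each branch where it is constant;
- (d) the finite endpoints of the entering intervals.

The *cells* of layer $\ell$ are the points of $\mathcal V_\ell$ and the open intervals into which they divide the tracks. The *refined cells* of layer $\ell-1$ are defined in the same way from $\mathcal V_{\ell-1}\cup\mathcal C_\ell$.

**Lemma 2.** *We have $|\mathcal V_\ell|\le6\ell^2+2$. Every refined cell of layer $\ell-1$ is mapped by $h_\ell$ either to a point of $\mathcal V_\ell$, or affinely and bijectively onto an open interval that is a union of cells of layer $\ell$.*

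*Proof.* Item (a) contributes at most $|\mathcal V_{\ell-1}|$ points. A track with a cut point contributes at most six points in (b), and these include its points in (c). A track without cut points contributes at most one point. If $d>1$, then $\mathcal S_0$ contributes at most five points in (d). Since $\mathcal S_{\ell-1}$ has $2\ell-1$ components,
$$
|\mathcal V_\ell|\le|\mathcal V_{\ell-1}|+6(2\ell-1),
$$
and the bound follows from $|\mathcal V_0|\le2$.

A refined cell that is a point is covered by (a) or (b). Any other refined cell $I$ lies in a branch. If $h_\ell$ is constant on that branch, (c) applies. Otherwise $h_\ell(I)$ is an open interval whose finite endpoints are the limits of $h_\ell$ at the finite endpoints of $I$. An endpoint of $I$ that is a cut point is covered by (b). Any other endpoint belongs to $\mathcal V_{\ell-1}$ and lies inside the branch, where $h_\ell$ is continuous, so it is covered by (a). ∎

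An interval may split into three at every layer, but each of its endpoints has only one image. New endpoints arise only from the cut points, which all intervals on a track share. This is why the count is additive.

## 4 Verification Complexity of Narrow ReLU Neural Networks

Lemma 2 leads to the following procedure.

> **Algorithm 1: Reachable Set Computation at Width Two**
>
> 1. If $d=1$, mark the cells of layer $0$ that lie in $\mathcal X$.
> 2. For $\ell=1,\dots,L$:
>    - compute $\mathcal C_\ell$, the entering intervals and $\mathcal V_\ell$;
>    - split the marked cells of layer $\ell-1$ into refined cells;
>    - mark each cell of layer $\ell$ that lies in the image of one of these refined cells or in an entering interval.
> 3. Return the images under $A_{L+1}\circ\pi_L$ of the marked cells of layer $L$ and, if $d>1$, of $\mathcal X_L$.

**Theorem 1.** *Let $F$ have width two, depth $L$ and any input and output dimensions, and let $\mathcal X$ be a polyhedron. Then $F(\mathcal X)$ is the union of at most one affine image of a polyhedron of the form (2) and $O(L^2)$ affine images of intervals. Algorithm 1 computes this description in polynomial time. Consequently, whether $F(\mathcal X)$ meets a given finite union of polyhedra is decidable in polynomial time.*

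*Proof.* We claim that the part of $H_\ell(\mathcal X)$ on the tracks is the union of the marked cells. This holds for $\ell=0$. At layer $\ell$, that part consists of the entering intervals and the images of the marked refined cells. By (d) and Lemma 2, each of these sets is a union of cells, which proves the claim. If $d>1$, the rest of $H_\ell(\mathcal X)$ is $\mathcal X_\ell$. Lemma 1 now shows that the algorithm returns $F(\mathcal X)$.

By Lemma 2 each layer has $O(L^2)$ cells and refined cells. Hence the algorithm performs polynomially many arithmetic operations and comparisons, and solves $O(L)$ linear programs.

It remains to bound the bit lengths. The coefficients of $\pi_\ell$, of the formulas in (1) and of the constraints in (2) come from composing at most $L$ of the given affine maps. They have polynomial length, and so do the cut points and the endpoints of the entering intervals. Every point of $\mathcal V_\ell$ arises from one of these numbers, or from an endpoint of $\mathcal X$, by applying at most $L$ of the affine formulas in (1). It therefore has polynomial length as well.

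Finally, intersection with a polyhedron is tested by one linear program for each returned piece. ∎

The same cells can carry quantitative information.

**Corollary 1.** *For a network of width two with one input and one output, the number of zeros in $[0,1]$ (possibly infinite) and the Lebesgue measure of the set of these zeros are computable in polynomial time.*

*Proof.* Take $\mathcal X=[0,1]$. Let $m_\ell(s)$ be the number of $x\in[0,1]$ with $H_\ell(x)=s$, and let $\mu_\ell$ be the image of Lebesgue measure on $[0,1]$ under $H_\ell$. We show by induction that $m_\ell$ is constant on each cell, and that $\mu_\ell$ consists of atoms on $\mathcal V_\ell$ and a constant density on each open cell.

This is clear for $\ell=0$. By Lemma 2, a refined cell contributes to the next layer in one of two ways.

- If it is an open interval mapped with slope $\alpha\ne0$, it adds its multiplicity to every cell of its image. It also adds its density, divided by $|\alpha|$, to every open cell of its image.
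- If it is mapped to a point, it adds its mass to the atom there. It also adds its multiplicity, which is replaced by $\infty$ if the cell is an open interval of positive multiplicity.

This proves the claim and gives the update rule.

There are at most $4^L$ sequences of sign patterns, and $H_\ell$ is affine on the interval of inputs realizing each of them. So finite multiplicities are at most $4^L$. Likewise, a density is a sum of at most $4^L$ products of reciprocal absolute branch slopes, with one factor per layer. There are $O(L^2)$ nonzero branch slopes in total, and the product of their numerators is a common denominator. Hence densities have polynomial length. An atom is a sum of polynomially many terms of the form density times cell length.

The output map $A_{L+1}\circ\pi_L$ vanishes on no point, one point or all points of each track. Both quantities can therefore be read off from $m_L$ and $\mu_L$. ∎

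We turn to width three. The reduction in [4] spends a separate register on detecting inputs that encode nothing. Below, the register that is being read does this itself, because an invalid input drives it into the invariant set $\{0,1\}$.

**Theorem 2.** *From a SUBSET-SUM instance with $n$ items one can construct in polynomial time a network $F:[0,1]\to[0,1]$ of width three and depth $4n+3$ with the following properties, where $\nu$ is the number of solutions:*

1. *$F$ has exactly $\nu$ zeros;*
2. *the set $\{F<1\}$ has measure $\nu\,3^{-n}$, and is empty if $\nu=0$.*

*Hence, at width three, deciding whether there is a zero in $[0,1]$ is NP-complete. Computing the number of zeros, or the measure of the zero set, is #P-hard. These conclusions remain true when all weights and biases come from a fixed finite set.*

*Proof.* For $u\in[0,1]$ let
$$
\beta(u)=\mathrm{ReLU}(3u-1)-\mathrm{ReLU}(3u-2),\qquad \gamma(u)=\min\{\tfrac32T(u),1\}.
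$$
Start from $(u,v)=(x,0)$. For $k=1,\dots,n$, execute
$$
v\leftarrow v+a_k\beta(u),\qquad u\leftarrow\gamma(u).
$$
Each of these updates takes two instructions. Finish with $v\leftarrow|v-a_0|$, then $u\leftarrow T(u)$, and output $1-\mathrm{ReLU}(u-v)$. The registers stay nonnegative, and there are $4n+3$ instructions. With $u_k=\gamma^k(x)$ and $b_k=\beta(u_{k-1})$,
$$
F(x)=1-\mathrm{ReLU}\Big(T(u_n)-\Big|\sum\nolimits_{k=1}^n a_kb_k-a_0\Big|\Big).\tag{3}
$$

Suppose that $F(x)<1$. Then $T(u_n)>0$, so $0<u_n<1$. The map $\gamma$ sends $\{0,1\}\cup[\frac13,\frac23]$ into $\{0,1\}$. Therefore $u_0,\dots,u_{n-1}$ all lie in $(0,\frac13)\cup(\frac23,1)$, and $\mathbf b\in\{0,1\}^n$. The absolute value in (3) is then an integer smaller than $1$, so $\mathbf b$ is a solution.

Conversely, $\gamma$ maps each of $(0,\frac13)$ and $(\frac23,1)$ affinely onto $(0,1)$. Thus, for each $\mathbf b\in\{0,1\}^n$, the inputs that produce $\mathbf b$ and satisfy $0<u_n<1$ form an open interval of length $3^{-n}$, which $\gamma^n$ maps affinely onto $(0,1)$. If $\mathbf b$ is a solution, then $F=1-T(u_n)<1$ on this interval, with exactly one zero. This proves both properties.

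The zero set of $1-F$ has measure $1-\nu3^{-n}$, so all the hardness claims follow. For membership in NP, guess the sign patterns and solve one linear program [3].

To obtain a finite set of weights, let $r$ be least with $2^r>\max_{k\ge0} a_k$. A number $a=\sum_{j<r}\alpha_j2^j$ with $\alpha_j\in\{0,1\}$ is handled by executing $v\leftarrow(v+\alpha_j\beta(u))/2$ for $j=0,\dots,r-1$ and then doubling $v$ a total of $r$ times. This adds $a\beta(u)$ to $v$. The same loop with $1$ in place of $\beta(u)$ adds $2^r-a_0$. Following it by $r$ halvings, $v\leftarrow|v-1|$ and $r$ doublings implements $v\leftarrow|v-a_0|$. The instructions now come from a fixed finite list, and the parameters of a layer depend only on two consecutive instructions. ∎

On the encoding set, the digits of the input beyond position $n$ are known to be zero. They can hold the running sum, which saves a neuron.

**Theorem 3.** *Deciding whether a network of width two has a zero in $\mathcal D_n$ is NP-complete, and counting these zeros is #P-complete.*

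*Proof.* Membership follows by guessing the digits and evaluating the network. For hardness, let $M=8\sum_{k=1}^na_k$ and let $x\in\mathcal D_n$ encode $\mathbf b$. For $0\le k\le n$ put
$$
r_k=\sum_{j=k+1}^n(1+2b_j)4^{k-j},\qquad t_k=r_k+\frac{4^{k-n}}{M}\sum_{j=1}^ka_jb_j .
$$
Then $t_0=x$ and $0\le t_k-r_k\le\frac18$. Moreover, $r_{k-1}\in[\frac14,\frac12)$ if $b_k=0$, and $r_{k-1}\in[\frac34,1)$ if $b_k=1$. It follows that
$$
b_k=\mathrm{ReLU}(8t_{k-1}-5)-\mathrm{ReLU}(8t_{k-1}-6),\qquad t_k=4t_{k-1}-1+\kappa_kb_k,
$$
where $\kappa_k=4^{k-n}a_k/M-2$. This step is carried out by the two layers
$$
(y_1,y_2)=\mathrm{ReLU}(t_{k-1},\ 8t_{k-1}-5),\qquad (y_1',y_2')=\mathrm{ReLU}(4y_1+\kappa_ky_2+8,\ y_2-1).
$$
Indeed, $y_2\le4$ and $\kappa_k\ge-2$, so the first preactivation of the second layer is nonnegative, and $t_k=y_1'-\kappa_ky_2'-9$. After $2n$ layers, the output
$$
Mt_n-a_0=\sum\nolimits_{k=1}^na_kb_k-a_0
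$$
vanishes exactly for the solutions. ∎

Theorems 1–3 solve Problem 1, as summarized in Table 1.

**Table 1.** Complexity of deciding whether a network has a zero.

| Input set | Width 1 | Width 2 | Width 3 | Width $\ge4$ |
|---|---|---|---|---|
| $[0,1]$ | P [4] | **P** (Theorem 1) | **NP-complete** (Theorem 2) | NP-complete [4] |
| $\mathcal D_n$ | P [4] | **NP-complete** (Theorem 3) | NP-complete [4] | NP-complete [4] |

Two remarks follow from these results.

1. Unless P = NP, the minimum of a width-three network $F:[0,1]\to[0,1]$ cannot be approximated in polynomial time with error below $\frac12$, since in Theorem 2 it is either $0$ or $1$.
2. Reachability between polyhedra for an iterated network with a unary time bound is shown in [5] to be NP-complete at width four. Unrolling preserves width, so this problem is polynomial at width two. It is NP-hard at width three, by one step of the map $(x,y)\mapsto(0,1-F(x))$ from $[0,1]\times\{0\}$ to $[0,1]\times\{1\}$.

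## 5 Width Separation for ReLU Neural Networks

Width two represents every continuous piecewise affine function $f$ on $[0,1]$, with depth equal to the number of pieces; see also [16]. To see this, write
$$
f(x)=f(0)+\sum\nolimits_jc_j\,\mathrm{ReLU}(x-t_j),\qquad 0=t_1<t_2<\cdots.
$$
Let layer $j$ hold $\mathrm{ReLU}(x-t_j)$, which can be computed from $\mathrm{ReLU}(x-t_{j-1})$. Its second neuron holds the sum of the earlier terms, shifted by a constant to be positive.

Width two can also produce $2^L$ pieces with $L$ layers [10], so counting pieces cannot answer Problem 2. We count different shapes instead.

**Definition 1.** Let $g:\mathbb R\to\mathbb R$ be continuous and let $\tau\in\mathbb R$. An *excursion* above $\tau$ is a bounded connected component of $\{g>\tau\}$. Two excursions $J,J'$ are *equivalent* if there is an affine bijection $\varphi:J\to J'$ with $g\circ\varphi=g$ on $J$.

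**Lemma 3.** *If $g$ is a network of width two and depth $L$, its excursions above any given level fall into at most $2L^2$ equivalence classes.*

*Proof.* For $s\in\mathcal S_\ell$, let $g_\ell(s)$ be the output obtained by feeding $\pi_\ell(s)$ to the layers after $\ell$. Then $g_\ell$ is continuous on every track, and $g=g_\ell\circ H_\ell$ by Lemma 1.

Let $J$ be an excursion above $\tau$. Since $g>\tau$ on $J$ and $g=\tau$ at both endpoints, $g$ is not affine on $J$. Call $\ell$ *regular* if $H_\ell$ maps $J$ affinely and injectively into one track. The index $0$ is regular. The index $L$ is not, because $g_L$ is affine on every track. Let $\ell$ be the first index that is not regular, and let $K$ be the open interval $H_{\ell-1}(J)$.

Suppose that $K$ contains no cut point of layer $\ell$. Then $H_\ell$ maps $J$ affinely into one track, by Lemma 1. Being non-injective, it is constant on $J$, and so is $g$, a contradiction. Hence $K$ contains some $s\in\mathcal C_\ell$.

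We have $g_{\ell-1}>\tau$ on $K$, and by continuity $g_{\ell-1}=\tau$ at the endpoints of $K$. So $K$ is the component of $\{g_{\ell-1}>\tau\}$ that contains $s$, and it is determined by the pair $(\ell,s)$. Two excursions with the same pair are mapped affinely onto the same $K$ with the values of $g$ preserved, so they are equivalent. The number of pairs is at most $\sum_{\ell=1}^L2(2\ell-1)=2L^2$. ∎

Let $n\ge1$, $N=2^n$ and $I_i=[i/N,(i+1)/N]$ for $0\le i<N$. On $[0,1]$ we have $T^k(x)=2\,\mathrm{dist}(2^{k-1}x,\mathbb Z)$. It is shown in [11] that
$$
q_n(x)=x-\sum\nolimits_{k=1}^n4^{-k}T^k(x)
$$
is affine on each $I_i$ and equals $x^2$ at the endpoints of $I_i$. In particular, its slope on $I_i$ is $(2i+1)/N$. Define
$$
f_n(x)=\min\big\{2N^2\,T^{n+1}(x),\ 1+T^{2n+1}(q_n(x))\big\}.\tag{4}
$$

**Theorem 4.** *The function $f_n:[0,1]\to[0,2]$ is a network of width three and depth $3n+3$, with weights and biases in $[-4,4]$. Every network $g$ of width two with $\max_{[0,1]}|g-f_n|<\frac14$ has depth at least $2^{(n-1)/2}$.*

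*Proof.* Start from $(u,v)=(x,x)$ and execute $(u,v)\leftarrow(T(u),\,v-4^{-k}T(u))$ for $k=1,\dots,n$. This gives $(T^n(x),q_n(x))$. Execute $u\leftarrow T(u)$ once and $(u,v)\leftarrow(2u,T(v))$ a further $2n+1$ times, and output $\min\{u,1+v\}$. The registers stay nonnegative, so this proves the first claim.

On $I_i$ write $x=(i+\xi)/N$ with $\xi\in[0,1]$. Then $N^2q_n(x)=i^2+(2i+1)\xi$, and (4) becomes
$$
f_n(x)=\min\big\{4N^2\min\{\xi,1-\xi\},\ 1+2\,\mathrm{dist}((2i+1)\xi,\mathbb Z)\big\}.
$$
The second term has $2i+1$ peaks of height $2$, separated by valleys of height $1$. Its first peak is at $\xi_0=1/(4i+2)>1/(4N)$, and its last is at $1-\xi_0$. On $[\xi_0,1-\xi_0]$ the first term is at least $N\ge2$, so $f_n$ equals the second term there. On $[0,\xi_0]$ the function $f_n$ increases from $0$ to $2$, and on $[1-\xi_0,1]$ it decreases from $2$ to $0$. Hence $\{f_n>\frac32\}\cap I_i$ has exactly $2i+1$ components.

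Now let $g$ be as stated, with depth $L$. Then $g<\frac12$ at the endpoints of $I_i$, and $g>\frac12$ from the first peak to the last. So these peaks lie in a single excursion $J_i\subset I_i$ of $g$ above $\frac12$.

For an excursion $J$, let $\rho(J)$ be the largest $r$ for which $J$ contains points
$$
x_1<x_1'<x_2<\dots<x_{r-1}'<x_r\quad\text{with}\quad g(x_j)>\tfrac74,\quad g(x_j')<\tfrac54 .
$$
Equivalent excursions have the same value of $\rho$. The peaks and valleys of $f_n$ show that $\rho(J_i)\ge2i+1$. Conversely, any such points in $J_i$ satisfy $f_n(x_j)>\frac32>f_n(x_j')$, so the $x_j$ lie in different components of $\{f_n>\frac32\}\cap I_i$. Thus $\rho(J_i)=2i+1$.

The excursions $J_0,\dots,J_{N-1}$ are therefore pairwise inequivalent, and Lemma 3 gives $2L^2\ge2^n$. ∎

Since $f_n$ has $O(4^n)$ pieces, the least depth at width two is $2^{\Theta(n)}$.

For exact computation, the case distinction of Section 3 gives a separation at every width, with coordinate hyperplanes in place of the axes.

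**Theorem 5.** *Let $w\ge2$ and $d=w-1$. The map*
$$
Q_n(\mathbf x)=(q_n(x_1),x_2,\dots,x_d),\qquad \mathbf x\in[0,1]^d,
$$
*is a network of width $w+1$ and depth $n$, and also a network of width $w$ and depth $2^n$. Every network of width $w$ and depth $L$ that computes it satisfies*
$$
(wL+2)^2\ge\frac{2^{n+1}}{n+1}.
$$

*Proof.* For the upper bounds, compute $q_n$ with three or two neurons per layer as above, and carry $x_2,\dots,x_d$ in $d-1$ further neurons.

Let a network of width $w$ compute $Q_n$. Each slab $I_i\times[0,1]^{d-1}$ contains an open set on which all sign patterns are constant. The Jacobian there is
$$
\mathbf W^{[L+1]}\mathbf P_L\mathbf W^{[L]}\cdots\mathbf P_1\mathbf W^{[1]},\tag{5}
$$
where $\mathbf P_\ell$ is the diagonal indicator matrix of the active neurons. Its determinant is $(2i+1)/N\ne0$, so every $\mathbf P_\ell$ has rank at least $w-1$. Hence $\mathbf P_\ell$ is either the identity or $\mathbf E_j\mathbf E_j^\top$, where $j$ is the only inactive neuron and $\mathbf E_j$ is the $w\times w$ identity matrix with column $j$ deleted.

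Split the product (5) in the middle of each $\mathbf E_j\mathbf E_j^\top$. Every resulting factor is a $d\times d$ matrix that is determined by its two ends, and an end is the input, the output or one of the $wL$ neurons. So all the numbers $(2i+1)/N$ belong to a multiplicative group of positive reals with at most $\binom{wL+2}{2}$ generators, namely the nonzero absolute determinants of the possible factors.

This group contains $2^n$ and every odd prime below $2N$. Its rank is therefore at least the number $p$ of primes up to $2N$. Every prime power dividing $\binom{2N}{N}$ is at most $2N$, which gives Chebyshev's estimate
$$
(2N)^p\ge\binom{2N}{N}\ge2^N,\qquad\text{that is,}\qquad p\ge\frac{2^n}{n+1}.
$$
The rank is at most the number of generators, and the claim follows. ∎

## 6 Numerical Examples

Both examples can be checked by hand. For width two, let
$$
A_1(x)=(x-\tfrac12,\ \tfrac12-x),\qquad A_\ell(\mathbf y)=A_1(1-2y_1-2y_2)\quad(2\le\ell\le L),
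$$
with output $\frac23-2y_1-2y_2$. This network computes $T^L(x)-\frac13$. Without merging, propagation of $[0,1]$ produces $2^\ell$ segments at layer $\ell$. Up to endpoints, each of them is the interval $(0,\frac12)$ on one of the two newest tracks. The rule of Corollary 1 assigns multiplicity $2^{\ell-1}$ and density $1$ to both intervals. At the last layer the output vanishes at $t=\frac13$ on each of them, so there are $2^L$ zeros.

For width three, take $(a_1,a_2,a_3)=(1,2,3)$ and $a_0=3$ in Theorem 2. The solutions $(0,0,1)$ and $(1,1,0)$ give the two zeros $5/54$ and $37/54$. The input $23/81$ also reaches the target sum, through the fractional vector $\mathbf b=(0,1,\frac13)$. However, its first register passes through $23/27$ and $4/9$ and ends at $1$. Hence $F(23/81)=1$ by (3), and the input is rejected.

## 7 Conclusions and Future Remark

On an input interval, verification of ReLU networks is polynomial up to width two and NP-complete from width three on. On the encoding set the threshold is one neuron lower. The tractability at width two comes from the collapse of the reachable set onto coordinate axes, and the same collapse makes width two exponentially less efficient than width three.

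Two limits of the separation results should be noted. The targets are deep networks, whereas the question in [8] concerns shallow ones. Also, for $w\ge3$ the separation is proved only for exact computation of a vector-valued map. Whether uniform approximation of scalar functions at width $d+1$ can cost exponential depth when $d\ge2$ is not decided here.

## References

[1] W. Xiang, H.-D. Tran, and T. T. Johnson, "Reachable set computation and safety verification for neural networks with ReLU activations," arXiv:1712.08163, 2017.

[2] G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer, "Reluplex: An efficient SMT solver for verifying deep neural networks," in *Computer Aided Verification*, 2017.

[3] M. Sälzer and M. Lange, "Reachability is NP-complete even for the simplest neural networks," in *Reachability Problems*, 2021.

[4] O. Bournez, J. Cohen, L. Cohen, and A. Wurm, "Fractal gadgets for neural networks: The complexity of the narrow regime," arXiv:2610.06092, 2026.

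[5] O. Bournez, J. Cohen, and A. Wurm, "Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification," arXiv:2611.02840, 2026.

[6] H. Bazille, O. Bournez, W. Gomaa, and A. Pouly, "On the complexity of bounded time reachability for piecewise affine systems," in *Reachability Problems*, 2014.

[7] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[8] Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang, "The expressive power of neural networks: A view from the width," in *Advances in Neural Information Processing Systems*, 2017.

[9] G. Vardi, G. Yehudai, and O. Shamir, "Width is less important than depth in ReLU neural networks," in *Conference on Learning Theory*, 2022.

[10] M. Telgarsky, "Benefits of depth in neural networks," in *Conference on Learning Theory*, 2016.

[11] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

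[12] J. Milnor and W. Thurston, "On iterated maps of the interval," in *Dynamical Systems*, Lecture Notes in Mathematics, vol. 1342, Springer, 1988.

[13] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, and A. Shelat, "The smallest grammar problem," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[14] P. Faliszewski and L. Hemaspaandra, "The complexity of power-index comparison," *Theoretical Computer Science*, vol. 410, 2009.

[15] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[16] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," in *International Conference on Learning Representations*, 2021.
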